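# How Many Persistent Errors Can the Interactive Top-k Query Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The interactive top-k query returns $s$ of a user's top-$k$ tuples, out of $n$, by asking the user to compare pairs of tuples under a hidden linear utility. We study how many pairs the user can misjudge *persistently* before no algorithm can guarantee a correct output. Let $\Delta=k-s+1$ and $k<n$. With two attributes, the worst-case threshold is exactly $\lceil\Delta(\Delta+1)/4\rceil$. With $d\ge3$ real-valued attributes, it drops to between $\Delta-\sqrt{2\Delta}$ and $\Delta$. With $d\ge3$ attributes of $B\ge4\log_2(2n)$ bits each, it is $\Theta(\Delta+\Delta^2/(dB)^2)$, with absolute constants. We also bound the number of questions needed against $e$ errors. With two attributes, $O(e+\log(2n/\Delta))$ questions suffice for every $e$ below the threshold. In the $B$-bit setting above, the worst-case number is $\Theta(edB)$, provided that $s\ge k/2$ and $d\log_2 n\le e\le(\Delta/(500dB))^2$.

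**Index Terms**—top-k query, interactive query, persistent errors, lower bounds.

## 1 INTRODUCTION

A database system can learn what a user wants by showing two tuples at a time and asking which is better. Wang, Xie, Wong and Wei [1] built the *interactive top-k query* (ITQ) on this idea. The user ranks $n$ tuples by an unknown linear function of $d$ attributes, and the system must return $s$ tuples that all rank among the first $k$.

Users make mistakes. Suppose that Bob is looking for an apartment and misjudges one pair of listings. Showing him the pair again may not help, since he may repeat his judgment. Such an error is called *persistent* [5]. The system can expose it only through Bob's answers on other pairs. Algorithm UNIFY-ERR of [1] works in this spirit: it asks *testing questions* whose answers are already implied by earlier ones. It performs well on simulated users, but it has no guarantee that its output lies in the top-$k$.

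This paper determines how far any such method can go. Call $\Delta=k-s+1$ the *slack* of the query. If $\Delta=1$, one wrong answer on the tuples of ranks $k$ and $k+1$ can be fatal. Larger slack gives more protection, because a tuple of rank $s$ must fall behind $\Delta$ others to leave the top-$k$. The analysis of algorithm 2DPI$^+$ in [1] suggests that linearity gives much more. It charges about $\Delta^2/2$ changes of order to each partition of the utility space. That count serves there to bound the number of partitions. We read it as the minimum distance of an error-correcting code, and ask how much of this distance survives with more attributes.

We define the *error threshold* as the least number of persistent errors that, on some dataset, defeats every algorithm regardless of how many questions it asks. Table 1 shows our bounds. For the default setting $k=20$, $s=5$ of [1], any 67 errors can be tolerated with two attributes, while 16 can be fatal with three.

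| Datasets | Error threshold |
|---|---|
| $d=2$ | exactly $\lceil\Delta(\Delta+1)/4\rceil$ |
| $d\ge3$, real attributes | more than $\Delta-\sqrt{2\Delta}$, at most $\Delta$ |
| $d\ge3$, $B$-bit attributes, $B\ge4\log_2(2n)$ | $\Theta(\Delta+\Delta^2/(dB)^2)$ |

TABLE 1: Error thresholds for all $1\le s\le k<n$

**Contributions.** Our results are as follows.

- We find the exact threshold for $d=2$. Algorithm 2DBLOCK tolerates every smaller number $e$ of errors with $O(e+\log(2n/\Delta))$ questions.
- We show that for $d\ge3$ and real attributes, linearity gives no first-order gain over arbitrary rankings in the worst case.
- Our main result is the last row of Table 1. We construct $B$-bit datasets on which $O(\Delta+\Delta^2/(dB)^2)$ errors are fatal, and we prove a matching guarantee. Thus finite precision restores quadratic tolerance, with a loss of order $(dB)^2$.
- We show that on such data the worst-case number of questions is $\Theta(edB)$ when $s\ge k/2$ and $d\log_2n\le e\le(\Delta/(500dB))^2$. In this range an error costs $\Theta(dB)$ questions, against $O(1)$ for $d=2$.
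- For independent persistent errors of a fixed rate, we obtain the order of the best failure exponent for $d=2$ and for the above $B$-bit data, once the slack is large enough.

Our error model is not the Bradley–Terry model used in [1]. Apart from Section 5.4, we bound the number of misjudged pairs and assume nothing about which pairs they are. The paper is theoretical, and we have not optimized the constants for $B$-bit data.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 treat $d=2$ and $d\ge3$. Section 6 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

We group earlier work into *interactive queries*, *search with errors*, and *inference from comparisons*.

Interactive queries on real tuples have been studied for regret minimization [3], for one of the top-$k$ [2], and for $s$ of the top-$k$ [1]. The question bounds of [1], including its lower bound $\Omega(\log(n/\Delta))$, concern correct answers. Chen and Wong handle random errors [4], and then persistent and random errors together [5]. Their target is the best tuple, so the slack does not arise.

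When questions may be repeated, any bounded number of lies can be overcome, and only the cost is at issue. This cost is known for binary search [6] and for finding a maximum [7]. Our question lower bound adapts the principle from the latter problem that every alternative must be contradicted $e+1$ times. Alon, Moran and Moran [8] learn a $d$-dimensional linear ranking from counterexamples to proposed rankings, and show that each lie costs $\Theta(d)$ rounds. For persistent random errors, sorting has been studied without geometry [9], [10] and with it [15].

The closest work is that of Kane, Lovett, Moran and Zhang [11]. They show that error-free comparisons allow many labels to be inferred when points have few bits, and that such inference can fail in $\mathbb R^3$ otherwise. We borrow from both results. Lemma 5 is their pigeonhole argument, and Theorem 4(a) adapts the idea of their three-dimensional example. Hopkins, Kane, Lovett and Mahajan [12] extend this inference to persistent random noise, for points sampled from a continuous distribution. Neither paper determines how many adversarial errors a fixed dataset can absorb.

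Two further ingredients give our tight bound. One is a dataset whose scales grow slowly, together with a count of its inversions (Lemma 4). The other is a short certificate that avoids any small prescribed set of pairs (Lemma 6). We combine the certificates with weighted majority [13] and a theorem of Chudnovsky, Seymour and Sullivan [14]. In [8], the majority relation is made acyclic by requiring a majority of $1-O(1/d)$. The theorem of [14] lets us use $2/3$, which avoids losing a factor $d$ per error.

## 3 PROBLEM DEFINITION & PROPERTIES

A dataset $\mathcal D$ consists of $n$ distinct points in $\mathbb R^d$, where $d\ge2$. A utility vector $\boldsymbol u$ is non-negative with entries summing to 1, and gives point $\boldsymbol p$ the utility $\boldsymbol u\cdot\boldsymbol p$. We assume that the user's vector produces no ties. Let $\Sigma$ be the set of rankings of $\mathcal D$ produced by such vectors, and let $\mathrm{top}_k(\sigma)$ be the first $k$ points of ranking $\sigma$. Throughout, $1\le s\le k<n$, $\Delta=k-s+1$, and $\log$ has base 2.

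Translating the dataset or scaling it by a positive number changes no ranking. Hence all our datasets can be normalized to $(0,1]^d$ as in [1]. We also leave the normalization of utility vectors implicit. A dataset is *$B$-bit* if, before normalization, it lies in $\{1,\dots,2^B\}^d$.

### 3.1 ITQ with Persistent Errors

An *answer table* $T$ names a winner for each pair of points. It need not be transitive. A ranking is a special answer table. Let $\mathrm{dist}(T,T')$ be the number of pairs on which two tables differ. A question reveals one entry of the user's table.

**Problem 1.** We are given $\mathcal D$, $k$, $s$ and an integer $e\ge0$. The user has a ranking $\sigma\in\Sigma$ and a table $T$ with $\mathrm{dist}(\sigma,T)\le e$. Return $s$ points of $\mathrm{top}_k(\sigma)$ by asking questions.

An algorithm *tolerates $e$ errors* on $\mathcal D$ if it succeeds for all such $\sigma$ and $T$. If such an algorithm exists, we say that $\mathcal D$ tolerates $e$ errors. For given $n,k,s$, the *error threshold* of a class of datasets is the least $e$ that some dataset in the class does not tolerate.

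### 3.2 Combinatorial Foundation

The *core* of a non-empty set $F$ of rankings is $\bigcap_{\sigma\in F}\mathrm{top}_k(\sigma)$. These are the points that are safe to return if the true ranking is known to lie in $F$. Write $F_e(T)=\{\sigma\in\Sigma:\mathrm{dist}(\sigma,T)\le e\}$.

**Lemma 1.** $\mathcal D$ tolerates $e$ errors if and only if every non-empty set $F_e(T)$ has a core of at least $s$ points.

A small core forces many points to move far.

**Lemma 2.** Suppose that the core of $F$ has fewer than $s$ points, and let $\sigma\in F$. There are distinct points $\boldsymbol x_1,\dots,\boldsymbol x_\Delta$ and rankings $\sigma_1,\dots,\sigma_\Delta\in F$ such that, for each $j$, at least $\Delta-j+1$ points are below $\boldsymbol x_j$ in $\sigma$ and above it in $\sigma_j$.

This gives a baseline that makes no use of linearity.

**Theorem 1.** If a dataset does not tolerate $e$ errors, then $e\ge\Delta/2$ and $e>\Delta-\sqrt{2\Delta}$.

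**Padding.** Each of our hard datasets starts from a set $X$ of $w+1$ points, where $w\le k$. Let $M$ be the largest absolute value of their coordinates. Add the points $(M+i)(1,\dots,1)$ for $1\le i\le k-w$ and the points $-(M+i)(1,\dots,1)$ for $1\le i\le n-k-1$. The added points have the same ranks in every ranking. The last point of $X$ always has rank $k+1$, and the other points of $X$ are in the top-$k$.

## 4 TWO DIMENSIONAL BOUNDS

Let $d=2$, write $\boldsymbol u=(t,1-t)$, and put $L=\Delta(\Delta+1)/2$. As $t$ grows from 0 to 1, each pair changes order at most once. We then say that the pair *crosses*.

### 4.1 The Exact Threshold

A crossing is never undone, so the inversions in Lemma 2 accumulate.

**Lemma 3.** Let $d=2$. If $F\subseteq\Sigma$ is non-empty and any two of its rankings are at distance less than $L$, then its core has at least $s$ points.

The bound $L$ is attained by $\Delta+1$ points that take turns being last. A user whose answers alternate along their crossings is close to all of their rankings at once.

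**Theorem 2.** Every 2-dimensional dataset tolerates $e$ errors if and only if $4e<\Delta(\Delta+1)$.

### 4.2 Block-based Binary Search

List the crossing pairs as $c_1,\dots,c_N$ in order of crossing, breaking ties arbitrarily. The *position* of a ranking is the number of pairs that have crossed. Asking $c_r$ amounts to asking whether the user's position is at least $r$.

Binary search with lies [6] repeats its questions, which is useless here. Algorithm 2DBLOCK substitutes nearby crossings for the repetitions.

**Block Construction.** Let $\beta=\max\{2e+1,\lfloor L/2\rfloor\}$ and $P=\lfloor N/\beta\rfloor$. For $1\le b\le P$, block $b$ consists of $c_{(b-1)\beta+1},\dots,c_{b\beta}$. Its first $2e+1$ pairs are its *probes*.

**User Interaction.** The algorithm runs a binary search over the blocks that withstands $2e$ lies. To test a block, it asks an unused probe. Once the probes of a block are used up, it reuses their majority answer. The search leaves a window of at most $2\beta$ positions. If $2\beta>L$, the algorithm then asks all pairs that cross inside the window. It returns $s$ points from the core of the remaining rankings.

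**Theorem 3.** If $d=2$ and $4e<\Delta(\Delta+1)$, algorithm 2DBLOCK tolerates $e$ errors with $O(e+\log(2n/\Delta))$ questions.

Both terms are needed in the worst case. The logarithmic term matches the lower bound of [1]. Also, $e$ answers exclude no ranking, so more than $e$ questions are needed unless one output suits all rankings.

## 5 HIGH DIMENSIONAL BOUNDS

For $d\ge3$, different points can be pushed out of the top-$k$ by moving $\boldsymbol u$ in different directions. Their inversions then need not accumulate. We first construct datasets that exploit this. We then show that, at the precision they use, no dataset is worse by more than a constant factor.

### 5.1 Hard Datasets

**Strands.** Given scales $0<\lambda_1<\lambda_2<\cdots$, a *strand* consists of the points
$$\boldsymbol p_j=\lambda_j\,(j^2,-j,1).$$
Under the vector $(0,0,1)$, point $\boldsymbol p_j$ has utility $\lambda_j$. Under the vector $(2,4i,2i^2-1)$, it has utility
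$$\lambda_j\big(2(j-i)^2-1\big).\tag{1}$$
This is negative only for $j=i$. Thus $\boldsymbol p_i$ alone falls below the origin.

For example, take $\lambda_j=8^j$. The first three points have utilities $8,64,512$ under $(0,0,1)$, and $8,-64,512$ under $(2,8,7)$. The second point has dropped to the bottom, and the others keep their order.

**Slow Growth.** With $\lambda_j=8^j$, a $B$-bit strand holds only $O(B)$ points. To fit more, we let the scale double only once every $g$ points:
$$\lambda_j=(g+r)2^a,\qquad\text{where } j-1=ag+r,\quad 0\le r<g.\tag{2}$$
Dropping $\boldsymbol p_i$ now disturbs its neighbors too. However, the disturbance amounts to only $O(g^2)$ inversions, however long the strand is.

**The Dataset.** Let $d\ge3$, $B\ge4\log(2n)$ and $1\le w\le k$. Put $g=\lceil30w/(dB)\rceil$. Distribute $w$ points among $\lfloor d/3\rfloor$ strands with scales (2), with at most $g\lfloor B/4\rfloor$ points in each. Strand $b$ occupies coordinates $3b-2,3b-1,3b$ and is zero elsewhere. Add the origin and pad as in Section 3.2. Call the result $\mathcal D(w)$.

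**Lemma 4.** $\mathcal D(w)$ is well defined and, after a translation, is $B$-bit. It has a ranking $\sigma_0\in\Sigma$, and a ranking $\sigma_{\boldsymbol x}\in\Sigma$ for each strand point $\boldsymbol x$, such that:

1. $\mathrm{top}_k(\sigma_0)$ contains all $w$ strand points, and $\boldsymbol x\notin\mathrm{top}_k(\sigma_{\boldsymbol x})$;
2. $\mathrm{dist}(\sigma_0,\sigma_{\boldsymbol x})\le w+120g^2$;
3. any given pair is ordered differently by $\sigma_0$ and $\sigma_{\boldsymbol x}$ for at most $12g$ points $\boldsymbol x$.

Taking $w=\Delta$ limits the tolerance, and taking $w=k$ forces many questions.

**Theorem 4.** Let $d\ge3$.

(a) Some $d$-dimensional dataset does not tolerate $\Delta$ errors.

(b) If $B\ge4\log(2n)$, some $B$-bit $d$-dimensional dataset does not tolerate $\Delta+120\lceil30\Delta/(dB)\rceil^2$ errors.

**Theorem 5.** Let $d\ge3$ and $B\ge4\log(2n)$. Every algorithm that tolerates $e$ errors on $\mathcal D(k)$ asks at least
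$$\frac{(e+1)\,s}{12\lceil30k/(dB)\rceil}$$
questions of some user who makes no errors.

### 5.2 Certificates That Avoid Used Pairs

Now let $\mathcal D$ be any $B$-bit dataset, with no condition on $B$. Put
$$H=2d\,(B+2+\lceil\log d\rceil).$$

A *chain* is a sequence of distinct data points $\boldsymbol z_0,\dots,\boldsymbol z_t$. It *covers* a point $\boldsymbol y\ne\boldsymbol z_0$ if $\boldsymbol z_0-\boldsymbol y$ is a non-negative combination of the vectors $\boldsymbol z_{i-1}-\boldsymbol z_i$, $1\le i\le t$. If utilities decrease along the chain, every covered point is below $\boldsymbol z_0$. If they increase, every covered point is above it.

**Lemma 5** (after [11]). If no point $\boldsymbol z_t$ of a chain, $t\ge1$, is covered by $\boldsymbol z_0,\dots,\boldsymbol z_{t-1}$, then the chain has at most $H$ points.

One wrong answer can invalidate a chain. We therefore need many chains with no pair in common. The next lemma supplies a new certificate as long as few pairs have been used. The order $\tau$ in it need not belong to $\Sigma$.

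**Lemma 6.** Let $\theta$ be an integer with $1\le\theta\le k/3$. Let $\tau$ be any total order of $\mathcal D$, and let $G$ be any set of at most $\theta^2/(2H)$ pairs. There are a set $C$ of at most $2H$ pairs, disjoint from $G$, and a set $A$ of more than $k-5\theta$ points with the following property. Every $\sigma\in\Sigma$ that agrees with $\tau$ on $C$ satisfies $A\subseteq\mathrm{top}_k(\sigma)$.

This explains the threshold. With $\theta$ of order $\Delta$, we may use up about $\Delta^2/H$ pairs, and each certificate takes about $H$ of them. That leaves room for about $\Delta^2/H^2$ disjoint certificates.

### 5.3 Algorithm

Algorithm CHAINVOTE gives each ranking in $\Sigma$ the weight $2^{-c}$, where $c$ is the number of answers it contradicts. A pair is *lopsided* if more than two thirds of the total weight orders it one way. The *majority graph* has one edge for each lopsided pair, directed from the majority's winner to its loser.

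```
Algorithm 1: CHAINVOTE
Input:  a B-bit dataset D, integers k, s and e
Output: s of the user's top-k points
θ ← ⌊Δ/10⌋
while fewer than 3e+1 rounds have succeeded do
    if some unasked pair is not lopsided then
        ask it; the round fails
    else
        q ← the number of pairs asked so far
        delete at most q edges to make the majority graph acyclic
        τ ← a topological order of the remaining graph
        G ← the asked pairs and the deleted edges
        (C, A) ← the sets given by Lemma 6 for θ, τ and G
        ask all pairs in C
        if all these answers agree with τ then
            the round succeeds; each point of A gets a vote
        else the round fails
    update the weights
return any s points with at least e+1 votes
```

**Analysis.** The deletion step is justified by [14], whose proof is constructive. For fixed $d$, the algorithm runs in polynomial time.

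**Theorem 6.** If $\Delta\ge100H\sqrt{e+d\log n}$, algorithm CHAINVOTE tolerates $e$ errors on every $B$-bit dataset with at most $18H(e+d\log n)$ questions.

Together with Section 5.1, this gives two tight bounds. The constants in both are absolute.

**Corollary 1.** Let $d\ge3$ and $B\ge4\log(2n)$. The error threshold of $B$-bit $d$-dimensional datasets is
$$\Theta\!\left(\Delta+\frac{\Delta^2}{(dB)^2}\right).$$

**Corollary 2.** Let $d\ge3$, $B\ge4\log(2n)$, $s\ge k/2$ and $d\log n\le e\le(\Delta/(500dB))^2$. The number of questions needed to tolerate $e$ errors, in the worst case over $B$-bit $d$-dimensional datasets, is $\Theta(edB)$.

### 5.4 Extension: Random Errors

Suppose now that each entry of $T$ is wrong independently with a fixed probability $\eta\in(0,1/2)$. Allow randomized algorithms and any number of questions. For a class of datasets, let $\varphi$ be the best failure probability that can be guaranteed for all its datasets and all users.

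**Theorem 7.** There is a constant $C_\eta$ such that the following hold. The implied constants depend only on $\eta$.

(a) For $d=2$ and $\Delta\ge C_\eta$, we have $\varphi=\exp(-\Theta(\Delta^2))$.

(b) For $d\ge3$ and real attributes, we have $\varphi\ge\exp(-O(\Delta))$.

(c) For $B$-bit datasets with $d\ge3$, $B\ge4\log(2n)$ and $\Delta\ge C_\eta(dB)^2$, we have $\varphi=\exp(-\Theta(\Delta^2/(dB)^2))$.

## 6 CONCLUSION

The slack $\Delta=k-s+1$ determines how many persistent errors an interactive top-$k$ query can survive. In the worst case, the threshold is quadratic in $\Delta$ for two attributes and linear for three or more real attributes. For $d\ge3$ attributes of $B\ge4\log(2n)$ bits, it is of order $\Delta+\Delta^2/(dB)^2$. No choice of testing questions can exceed these limits. We leave open the threshold at lower precision, and the optimal number of questions outside the range of Corollary 2.

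## REFERENCES

[1] W. Wang, M. Xie, R. C.-W. Wong, and V. J. Wei, "Interactive top-k query," journal extension of [2].

[2] W. Wang, R. C.-W. Wong, and M. Xie, "Interactive search for one of the top-k," in *SIGMOD*, 2021.

[3] M. Xie, R. C.-W. Wong, and A. Lall, "Strongly truthful interactive regret minimization," in *SIGMOD*, 2019.

[4] Q. Chen and R. C.-W. Wong, "Finding best tuple via error-prone user interaction," in *ICDE*, 2023.

[5] Q. Chen and R. C.-W. Wong, "Robust best point selection under unreliable user feedback," *PVLDB*, 17(11), 2024.

[6] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *JCSS*, 1980.

[7] B. Ravikumar, K. Ganesan, and K. B. Lakshmanan, "On selecting the largest element in spite of erroneous information," in *STACS*, 1987.

[8] N. Alon, S. Moran, and S. Moran, "Sorting from counterexamples," arXiv:2608.21579, 2026.

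[9] M. Braverman and E. Mossel, "Noisy sorting without resampling," in *SODA*, 2008.

[10] B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna, "Sorting with recurrent comparison errors," in *ISAAC*, 2017.

[11] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *FOCS*, 2017.

[12] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Noise-tolerant, reliable active classification with comparison queries," in *COLT*, 2020.

[13] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

[14] M. Chudnovsky, P. Seymour, and B. Sullivan, "Cycles in dense digraphs," *Combinatorica*, 2008.

[15] K. G. Jamieson and R. D. Nowak, "Active ranking using pairwise comparisons," in *NIPS*, 2011.

## APPENDIX A: PROOFS

**Proof of Lemma 1:** If all these cores have at least $s$ points, ask every pair and return $s$ points of the core of $F_e(T)$. Conversely, the output of a tolerant algorithm on $T$ is correct for every ranking in $F_e(T)$. Hence it lies in the core. □

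**Proof of Lemma 2:** At least $\Delta$ points of $\mathrm{top}_k(\sigma)$ lie outside the core. List $\Delta$ of them as $\boldsymbol x_1,\dots,\boldsymbol x_\Delta$, best first in $\sigma$. Then $\boldsymbol x_j$ has rank at most $k-\Delta+j$ in $\sigma$. It has rank at least $k+1$ in some $\sigma_j\in F$. So at least $\Delta-j+1$ points have overtaken it. □

**Proof of Theorem 1:** Both claims are clear if $e\ge\Delta$, so assume $r=\Delta-e\ge1$. By Lemma 1, some non-empty $F_e(T)$ has a core of fewer than $s$ points. Apply Lemma 2 to it, with any $\sigma\in F_e(T)$.

Let $b_j$ be the number of pairs on which $T$ differs from $\sigma$ and whose higher point in $\sigma$ is $\boldsymbol x_j$. Then $\sum_jb_j\le e$. Lemma 2 gives $\Delta-j+1$ pairs with higher point $\boldsymbol x_j$ that $\sigma_j$ reverses. Table $T$ reverses at most $b_j$ of them. Hence
$$e\ge\mathrm{dist}(\sigma_j,T)\ge\Delta-j+1-b_j,$$
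that is, $b_j\ge r-j+1$. Summing over $j\le r$ gives $r(r+1)/2\le e$. Thus $r\le e$, which gives $e\ge\Delta/2$. Also $r^2<2\Delta$, which gives $e>\Delta-\sqrt{2\Delta}$. □

**Proof of Lemma 3:** Let $\sigma$ and $\sigma'$ be the first and last rankings of $F$ as $t$ grows. Suppose that the core has fewer than $s$ points, and apply Lemma 2 to $\sigma$. Each pair crosses at most once, so a pair reversed between $\sigma$ and $\sigma_j$ is also reversed between $\sigma$ and $\sigma'$. The pairs obtained for different $j$ are distinct, because their higher points in $\sigma$ differ. Hence $\mathrm{dist}(\sigma,\sigma')\ge\sum_{j=1}^{\Delta}(\Delta-j+1)=L$, a contradiction. □

**Proof of Theorem 2:** (IF) Any two rankings of $F_e(T)$ are at distance at most $2e<L$. Apply Lemmas 3 and 1.

(ONLY IF) Suppose $2e\ge L$. For $1\le i\le\Delta+1$, let $\alpha_i=2^{-i}$ and $\boldsymbol p_i=(\alpha_i^2-2\alpha_i,\alpha_i^2)$. Pad these points with $w=\Delta$. The utility of $\boldsymbol p_i$ is $(t-\alpha_i)^2-t^2$. So $\boldsymbol p_i$ is the last of the $\Delta+1$ points when $t$ is near $\alpha_i$. The core of $\Sigma$ therefore consists of the $s-1$ upper padding points.

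Points $\boldsymbol p_i$ and $\boldsymbol p_j$ cross at $t=(\alpha_i+\alpha_j)/2$. These $L$ values are distinct and lie in $(0,1)$, and no other pair crosses. Let $T$ order the $r$-th crossing pair as after its crossing if $r$ is odd, and as before it if $r$ is even. Let $T$ give every other pair its fixed order. The ranking at position $j$ differs from $T$ on the even $r\le j$ and the odd $r>j$. Their number is
$$\lfloor j/2\rfloor+\lceil L/2\rceil-\lceil j/2\rceil\le\lceil L/2\rceil\le e.$$
Thus $F_e(T)=\Sigma$, and Lemma 1 applies. □

**Proof of Theorem 3:** Let $j$ be the user's position and $a=\lfloor j/\beta\rfloor$. Call an answer "yes" if it says that the pair has crossed. The correct answers are yes on blocks $b\le a$ and no on blocks $b\ge a+2$. On each of these blocks, the majority of the $2e+1$ probes is correct.

Set $a'=a+1$ if block $a+1$ exists and its majority is yes, and set $a'=a$ otherwise. Then the majority of every block $b$ correctly answers the test "$a'\ge b$?". At most $2e$ probes differ from the majority of their block: at most $e$ in block $a+1$, and at most $e$ elsewhere. Each probe is used once, so at most $2e$ tests get a false reply.

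*The search.* Give each candidate in $\{0,\dots,P\}$ weight 1, and halve this weight whenever a reply contradicts the candidate. In each step, take a weighted median $b$ and test "$a'\ge b$?" and "$a'\ge b+1$?". The tests for $0$ and $P+1$ need no question. If the replies are yes and no, in this order, then $b$ gets a vote. Stop when a candidate has $2e+1$ votes.

Every vote for a wrong candidate involves a false reply. So the winner is $a'$, and at most $4e+1$ steps give a vote. Every other step contradicts at least half of the weight, and so multiplies the total by at most $3/4$. The weight of $a'$ stays at least $2^{-2e}$. Hence there are at most $3(2e+\log(P+1))$ such steps. Since $\beta\ge L/3\ge\Delta^2/6$ and $N\le n^2/2$, we have $P\le3n^2/\Delta^2$.

*The window.* We now know that $(a'-1)\beta\le j<(a'+1)\beta$. The distance between two rankings is the difference of their positions. If $2\beta\le L$, Lemma 3 applies to the set of rankings in this window.

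Otherwise $\beta=2e+1$. Ask the fewer than $2\beta$ pairs that cross inside the window. Keep the rankings in the window that contradict at most $e$ of these answers. They include the true ranking and are at pairwise distance at most $2e<L$. Lemma 3 applies again. □

**Proof of Lemma 4:** *Size and precision.* Since $n\ge2$, we have $B\ge8$. Put $\ell=\lfloor B/4\rfloor$. Then $\ell\ge B/6$ and $\lfloor d/3\rfloor\ge d/5$. So the strands have room for at least $g\,dB/30\ge w$ points.

Every index $j$ is less than $n$. Also $g\le2n$ and $\lambda_j<g2^\ell$. Hence the strand coordinates are integers of absolute value at most $2n^3 2^\ell$. After padding, all coordinates lie in a range of at most
$$4n^32^\ell+2n+1\le(2n)^3\,2^\ell\le2^B$$
consecutive integers.

*The rankings.* Choose $\Gamma$ larger than all scales and all absolute values in (1). Let $\boldsymbol u_0$ equal $\Gamma^b(0,0,1)$ on the coordinates of strand $b$, for every $b$, and zero on unused coordinates. It produces no ties. Its ranking $\sigma_0$ places later strands higher, places larger indices higher within a strand, and gives the origin rank $k+1$.

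Let $\boldsymbol x$ be point $i$ of strand $b$. Obtain $\boldsymbol u_{\boldsymbol x}$ from $\boldsymbol u_0$ by using $\Gamma^b(2,4i,2i^2-1)$ on that strand. Let $\sigma_{\boldsymbol x}$ be the ranking of $\boldsymbol u_{\boldsymbol x}+\varepsilon\boldsymbol u_0$ for a sufficiently small $\varepsilon>0$. It follows $\boldsymbol u_{\boldsymbol x}$ and breaks ties as $\sigma_0$ does.

Under $\boldsymbol u_{\boldsymbol x}$, point $\boldsymbol x$ has negative utility. Every other point of any strand $b'$ has utility in $[\Gamma^{b'},\Gamma^{b'+1})$. This proves property 1. It also shows that there are only two kinds of reversed pairs. A pair of the first kind has $\boldsymbol x$ as its higher point in $\sigma_0$, and there are at most $w$ of these. A pair of the second kind consists of two other points of strand $b$.

*Counting the second kind.* Let such a pair have indices $j-y$ and $j$, where $y\ge1$. Put $r=|j-i|\ge1$. Since $|j-y-i|\le r+y$, formula (1) gives
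$$\frac{\lambda_j}{\lambda_{j-y}}\le\frac{2(r+y)^2-1}{2r^2-1}=\prod_{t=r}^{r+y-1}\left(1+\frac{4t+2}{2t^2-1}\right).\tag{3}$$
By (2), the ratio of consecutive scales exceeds $1+1/(2g)$. For $t\ge2$, the factor in (3) is at most $1+3/t$. If $r\ge6g$, all $y$ factors are therefore at most $1+1/(2g)$, which contradicts (3). Hence $r<6g$.

So in both kinds, the pair's higher point in $\sigma_0$ lies in the strand of $\boldsymbol x$, at index distance less than $6g$ from it. This proves property 3.

Next, the scale doubles every $g$ indices, so $\lambda_j/\lambda_{j-y}\ge2^{y/g-1}$. From (3) and $r<6g$ we get
$$2^{y/g-1}\le2\left(1+\frac yr\right)^2\le2\left(\frac{6g}r\right)^2\left(1+\frac y{6g}\right)^2.$$
Take logarithms and use $2\log(1+z)\le3z$. This yields
$$y\le4g\left(1+\log\frac{6g}r\right).$$
Each $r$ arises from at most two indices $j$. Moreover,
$$\sum_{r=1}^{6g}\log\frac{6g}r=\log\frac{(6g)^{6g}}{(6g)!}\le\frac{6g}{\ln2}\le9g.$$
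So there are at most $2\cdot4g\cdot(6g+9g)=120g^2$ pairs of the second kind. This proves property 2. □

**Proof of Theorem 4:** For (b), take $\mathcal D(\Delta)$, $T=\sigma_0$ and $e=\Delta+120g^2$. By Lemma 4, $F_e(T)$ contains $\sigma_0$ and every $\sigma_{\boldsymbol x}$. Its core misses $\Delta$ points of $\mathrm{top}_k(\sigma_0)$, so it has at most $s-1$ points. Apply Lemma 1.

For (a), take one strand of $\Delta$ points with $\lambda_j=8^j$, add the origin, and pad. Define the rankings as in the proof of Lemma 4. Every factor in (3) is at most 7, while the left side equals $8^y$. So there are no pairs of the second kind, and $\mathrm{dist}(\sigma_0,\sigma_{\boldsymbol x})\le\Delta$. Conclude as in (b). □

**Proof of Theorem 5:** Run the algorithm on $T=\sigma_0$, and let $Q$ be the set of pairs asked. Since $w=k$, the output consists of $s$ strand points. Let $\boldsymbol x$ be one of them.

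Suppose that $\sigma_0$ and $\sigma_{\boldsymbol x}$ differ on at most $e$ pairs of $Q$. Consider a user with ranking $\sigma_{\boldsymbol x}$ whose table follows $\sigma_0$ on $Q$ and $\sigma_{\boldsymbol x}$ elsewhere. This user makes at most $e$ errors and produces the same run. The output then contains $\boldsymbol x\notin\mathrm{top}_k(\sigma_{\boldsymbol x})$, a contradiction.

Hence each of the $s$ output points accounts for at least $e+1$ pairs of $Q$. By property 3 of Lemma 4, each pair is counted at most $12g$ times. Thus $12g|Q|\ge(e+1)s$. □

**Proof of Lemma 5:** Let the chain be $\boldsymbol z_0,\dots,\boldsymbol z_h$ with $h\ge1$, and put $\boldsymbol v_i=\boldsymbol z_{i-1}-\boldsymbol z_i$. Suppose that two different sets of indices give the same sum of the $\boldsymbol v_i$. Let $t$ be the largest index in exactly one of them. Then $\boldsymbol v_t=\sum_{i<t}\epsilon_i\boldsymbol v_i$ with all $\epsilon_i\in\{-1,0,1\}$. Hence
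$$\boldsymbol z_0-\boldsymbol z_t=\sum_{i\le t}\boldsymbol v_i=\sum_{i<t}(1+\epsilon_i)\boldsymbol v_i.$$
So $\boldsymbol z_t$ is covered by its predecessors, a contradiction.

Thus all $2^h$ subset sums differ. Their coordinates are integers of absolute value less than $h2^B$, so $2^h\le(h2^{B+1})^d$. For $z=h/d$, this reads $z\le B+1+\log d+\log z$. Since $\log z<z/2+1$, we get $h<2d(B+2+\log d)\le H$. □

**Proof of Lemma 6:** Call a point *heavy* if it belongs to more than $\theta/H$ pairs of $G$. Since $2|G|\le\theta^2/H$, there are fewer than $\theta$ heavy points. So some non-heavy point $\boldsymbol z_0$ has a rank $\rho$ in $\tau$ with $k-3\theta<\rho\le k-2\theta$.

Start a chain at $\boldsymbol z_0$, and scan the points below $\boldsymbol z_0$ in $\tau$ from top to bottom. Treat each point $\boldsymbol y$ as follows.

- If the current chain covers $\boldsymbol y$, do nothing.
- Otherwise, if $\boldsymbol y$ is heavy or forms a pair of $G$ with the last point of the chain, *skip* it.
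- Otherwise, append $\boldsymbol y$ to the chain.

By Lemma 5, the final chain has at most $H$ points. None of them is heavy, so at most $\theta+H\cdot\theta/H=2\theta$ points are skipped. Every other scanned point is covered by the final chain.

Build a second chain from $\boldsymbol z_0$ in the same way, scanning the points above $\boldsymbol z_0$ from bottom to top. Let $C$ consist of the consecutive pairs of both chains. Then $|C|\le2H$ and $C\cap G=\emptyset$. Let $A$ consist of $\boldsymbol z_0$ and the points above it in $\tau$ that were not skipped. Then $|A|\ge\rho-2\theta>k-5\theta$.

Suppose that $\sigma\in\Sigma$ agrees with $\tau$ on $C$. Its utilities decrease along the first chain. So a point above $\boldsymbol z_0$ in $\sigma$ is either above it in $\tau$ or was skipped in the first scan. Hence $\boldsymbol z_0$ has rank at most $\rho+2\theta\le k$ in $\sigma$. Utilities increase along the second chain, so the other points of $A$ are above $\boldsymbol z_0$ in $\sigma$. □

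**Proof of Theorem 6:** We use the following result [14, Theorem 1.1]. *If a directed graph without parallel edges has no directed cycle of length at most three, and has $\gamma$ non-adjacent pairs of vertices, then it can be made acyclic by deleting at most $\gamma$ edges.*

Put $K=e+d\log n$. By assumption, $\theta\ge10H\sqrt K-1\ge9H\sqrt K$. Also $3\theta\le\Delta\le k$.

*One round.* Suppose that $q\le18HK$ pairs have been asked when a round begins. We show that the round can be executed, and that if it fails, it multiplies the total weight by at most $5/6$.

If the round asks a pair that is not lopsided, either answer contradicts at least a third of the weight. The claim follows.

Otherwise every unasked pair is lopsided, so the majority graph has at most $q$ non-adjacent pairs. Every ranking violates some edge of any directed cycle, and each edge is violated by less than a third of the weight. So there is no directed cycle of length at most three, and the required deletion exists. Moreover,
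$$|G|\le2q\le36HK\le\frac{\theta^2}{2H},$$
so Lemma 6 applies. Each pair in $C$ is unasked and lopsided, and $\tau$ orders it as the majority does. If the round fails, some answer contradicts more than two thirds of the weight held at the start of the round. The claim follows again.

*Number of questions.* The rankings in $\Sigma$ correspond to distinct cells in an arrangement of at most $\binom n2$ hyperplanes in dimension $d-1$. So $|\Sigma|\le(\binom n2+1)^{d-1}\le n^{2d}$. The true ranking always has weight at least $2^{-e}$. After $f$ failed rounds we thus have $2^{-e}\le n^{2d}(5/6)^f$, which gives $f\le4e+8d\log n$.

At most $3e+1$ rounds succeed, so at most $9K$ rounds are ever completed. Each asks at most $2H$ pairs. By induction, $q\le18HK$ holds throughout. Hence every round can be executed, and the algorithm stops within the stated bound.

*Correctness.* Call a successful round *clean* if all its answers are correct. No pair is asked twice, so at most $e$ successful rounds are not clean. In a clean round, the true ranking agrees with $\tau$ on $C$, so $A$ lies in the true top-$k$. Therefore every point with $e+1$ votes is a true top-$k$ point.

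Now fix $2e+1$ clean rounds. Each of them omits fewer than $5\theta$ of the true top-$k$ points. A top-$k$ point with at most $e$ votes is omitted by at least $e+1$ of them. So the number of such points is less than
$$\frac{(2e+1)\,5\theta}{e+1}<10\theta\le\Delta.$$
Hence at least $k-\Delta+1=s$ points have $e+1$ votes. □

**Proof of Corollary 1:** Let $e^*$ be the threshold. The upper bound is Theorem 4(b), and Theorem 1 gives $e^*\ge\Delta/2$. It remains to show that $e^*=\Omega(\Delta^2/(dB)^2)$.

If $d>n$, then $\Delta^2/(dB)^2<1$ and we are done. Otherwise $\lceil\log d\rceil\le B/4$ and $2\le B/4$, so $H\le3dB$. There are two cases.

If $\Delta\le200H^2$, then $e^*\ge\Delta/2\ge\Delta^2/(400H^2)$.

If $\Delta>200H^2$, then $d\log n\le H^2<\Delta^2/(4\cdot10^4H^2)$. The hypothesis of Theorem 6 must fail for $e=e^*$. Therefore
$$e^*>\frac{\Delta^2}{10^4H^2}-d\log n>\frac{\Delta^2}{2\cdot10^4H^2}.\qquad\square$$

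**Proof of Corollary 2:** Since $e\ge1$, we have $n>k\ge\Delta\ge500dB$. As above, $H\le3dB$. Hence
$$100H\sqrt{e+d\log n}\le300dB\sqrt{2e}\le\Delta.$$
Theorem 6 then gives at most $108\,edB$ questions. For the lower bound, use $s\ge k/2$ and $\lceil30k/(dB)\rceil\le31k/(dB)$ in Theorem 5. This gives at least $(e+1)dB/744$ questions. □

**Proof of Theorem 7:** *Lower bounds on $\varphi$.* Each dataset in the proofs of Theorems 2 and 4 has $\Delta+1$ rankings whose core has fewer than $s$ points. All of them lie within some distance $r$ of one of them, say $\sigma_0$. In cases (a), (b) and (c), respectively, we may take
$$r=L,\qquad r=\Delta,\qquad r=\Delta+120\lceil30\Delta/(dB)\rceil^2.$$
The last value is $O(\Delta^2/(dB)^2)$ when $\Delta\ge(dB)^2$.

Every output is wrong for one of these rankings. So there is one of them, $\sigma$, such that the output under true ranking $\sigma_0$ is wrong for $\sigma$ with probability at least $1/(\Delta+1)$. Every table is at least $(\eta/(1-\eta))^r$ times as likely under $\sigma$ as under $\sigma_0$. Under $\sigma$, the algorithm therefore fails with probability at least
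$$\frac1{\Delta+1}\left(\frac\eta{1-\eta}\right)^r=\exp(-O(r)),$$
where we used $r\ge\Delta$.

*Upper bounds on $\varphi$.* Let $e^*$ be the error threshold of the class. Ask all pairs, and find a ranking $\hat\sigma\in\Sigma$ closest to $T$. Run an algorithm that tolerates $e^*-1$ errors, with $\hat\sigma$ as the answer table. This can fail only if $\hat\sigma$ is at distance at least $e^*$ from the true ranking.

A fixed ranking at distance $m$ from the true one can be chosen only if at least half of the $m$ differing pairs are answered wrongly. By Hoeffding's inequality, this has probability at most $\exp(-cm)$, where $c=2(1/2-\eta)^2$.

For $d=2$, at most two rankings lie at each distance from the true one. Summing over $m\ge e^*$ gives failure probability $O(\exp(-ce^*))$. Theorem 2 then yields (a).

In case (c), the failure probability is at most $n^{2d}\exp(-ce^*)$, and $n^{2d}\le2^{dB}$. By Corollary 1, $e^*=\Omega(\Delta^2/(dB)^2)$, and $\Delta^2/(dB)^2\ge C_\eta^2\,dB$. For sufficiently large $C_\eta$, the bound is therefore at most $\exp(-ce^*/2)$. This yields (c). □
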